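# Sparse Mean Field Load Balancing on Bounded-Degree Graphs: Convergence from One Test Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Load balancing policies for large, sparsely connected queueing networks can be designed in a limiting mean field system. Tahir, Cui and Koeppl justify this for finite buffers, bounded arrival rates and graphs of bounded degree. They show that if the networks converge in the local weak sense, and each runs the decision rules that a policy generates in the limit, then the expected discounted packet drops per agent converge. Their proof, like the shortest later argument known to us, invokes a limit theorem for interacting particle systems. In this work, we prove the theorem in two paragraphs without any such result. The expected discounted drops at one queue are a bounded continuous function of the initial rooted network, so the definition of local weak convergence applies directly. The argument also gives an error bound that is uniform over policies. Separately, we treat policies that observe the empirical distribution of a growing finite network. There, convergence holds for continuous policies and can fail for discontinuous ones.

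## 1 Introduction

In a large data centre or wireless network, a scheduler can usually reach only a few servers, and it learns their queue lengths only at intervals. Such a system is described by a graph of bounded degree with one scheduler (agent) and one queue at each node. Neighbouring queues remain dependent however large the graph becomes, so the classical mean field approximation does not apply. Its place is taken by the local weak limit [1, 3], which describes the network as seen from a typical node.

Tahir, Cui and Koeppl [9] formulated load balancing on this limit as a mean field control (MFC) problem. Their main result [9, Theorem 2.1] states that the discounted packet drop objective of every policy converges to its value in the limiting system. Our purpose is to give a simpler proof of this result.

*Related work.* The proof in [9] splits every epoch into three steps and enlarges the state space to hold actions and drops, so that the model fits the framework of Lacker, Ramanan and Wu [6]. It then applies [6, Theorem 3.6] and translates the conclusion back to the objective. That theorem is a law of large numbers for graphs marked with trajectories, and its proof uses correlation decay estimates. Fabian, Cui and Koeppl [4, Theorem 3.1 and Proposition 3.3] also pass through empirical distributions, in a finite-horizon model with unbounded degrees and nonlinear rewards.

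The closest and shortest argument we know is due to Schmidt and Cui [8], for finite horizons. They show that the value depends only on the law of a finite neighbourhood [8, Theorem 2]. In the proof of their Theorem 1, they obtain convergence for a fixed policy by combining this with [6, Theorem 3.2], which gives convergence in law of the graphs marked with trajectories. We use a fixed-policy form of the first ingredient, prove it in a few lines, and dispense with the second.

The two ideas in our proof are known. Qu, Wierman and Li [7] used finite propagation speed and discounting to show that local Q-functions depend little on distant nodes. Finite propagation is also noted in [9, Section 2.4.1], in a discussion of simulation. Computing the limit of an average through a continuous function of the rooted graph is the objective method of Aldous and Steele [1]. Our observation is that these two ideas suffice. The objective is the expectation of an average, so the noise can be integrated out before any limit is taken. After that, no convergence of processes or of empirical distributions remains to be proved.

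*Contributions.* For the discounted, bounded-degree model of [9]: (i) we give a self-contained proof of the main theorem, which covers unequal degrees and Markov modulated arrivals at no extra cost; (ii) we bound the error, uniformly over policies, by distances between the laws of the initial neighbourhoods, which addresses the question of rates raised in [9]; and (iii) we show that feedback from the empirical distribution of a growing network gives the same limit for continuous policies, but not for all policies. The proof of (i) uses neither (ii) nor (iii).

## 2 Queueing System

We use the model of [9]. All graphs are simple and undirected, with degrees at most a fixed number $d$. The set of neighbours of node $i$ is $N_i$. Each node has one agent and one queue, with service rate $\alpha>0$ and filling in $\mathcal Z=\{0,\dots,B\}$. A packet sent to a full queue is dropped.

Time is divided into epochs $t=0,1,\dots$ of length $\Delta t$. During epoch $t$, packets reach each agent at a shared rate $\lambda(t)\in[0,\lambda_{\max}]$. In [9] these rates form a Markov chain, but we allow any law.

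### 2.1 Finite Queueing System

**2.1.1 Localized policies.** In epoch $t$, all agents follow a decision rule $\zeta_t\colon\mathcal Z\to[0,1]$. An agent whose queue has filling $z$ takes action $1$ with probability $\zeta_t(z)$, and action $0$ otherwise. Action $0$ keeps its packets, and action $1$ sends each to a uniformly chosen neighbour. We call $\omega=(\lambda(t),\zeta_t)_{t\ge0}$ the *common input*.

**2.1.2 Dynamical system model.** For each node $i$ and epoch $t$, the noise $\xi_i(t)$ consists of a uniform variable $U_i(t)$ on $(0,1]$ and two unit-rate Poisson processes. These are all independent of each other, and of the graph, the initial states and $\omega$. The actions, the arrival rates at the queues, the fillings and the numbers of drops are

$$a_i(t)=\mathbf 1\{U_i(t)\le\zeta_t(z_i(t))\},\tag{1}$$

$$\lambda_i(t)=\lambda(t)\Big(1-a_i(t)+\sum_{j\in N_i}\frac{a_j(t)}{|N_j|}\Big),\tag{2}$$

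$$\big(z_i(t+1),D_i(t)\big)=F\big(z_i(t),\lambda_i(t),\xi_i(t)\big).\tag{3}$$

Here $F$ runs a single queue from $z_i(t)$ for time $\Delta t$ and returns its final filling and its number of drops. The two Poisson processes, run at speeds $\lambda_i(t)$ and $\alpha$, supply the arrivals and the potential departures. This is the transition law of [9, Section 2.2.4]. The equations define the system on infinite graphs as well.

A queue cannot drop more packets than it receives. Hence, from any initial state,

$$0\le\mathbb E[D_i(t)]\le K:=(d+1)\lambda_{\max}\Delta t.\tag{4}$$

### 2.2 Sparse Graph Mean Field System

**2.2.1 Topological structure.** Let $\mathcal G_*$ be the set of isomorphism classes of connected graphs with degrees at most $d$, a root $\varnothing$, and a mark in $\mathcal Z$ at each node. For $H\in\mathcal G_*$, the ball $B_r(H)$ is the marked rooted subgraph induced by the nodes within distance $r$ of the root. The space is metrized so that $H_k\to H$ exactly when, for every $r$, we have $B_r(H_k)=B_r(H)$ for all large $k$. In particular, every function of $B_r(H)$ is continuous.

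For a finite marked graph $(G_n,\mathbf z_n)$, let $C_i(G_n,\mathbf z_n)\in\mathcal G_*$ be the component of node $i$, rooted at $i$. A sequence of possibly random finite marked graphs *converges in probability in the local weak sense* to a random element $(G,\mathbf z)$ of $\mathcal G_*$ if

$$\frac1{|G_n|}\sum_{i\in G_n}f\big(C_i(G_n,\mathbf z_n)\big)\to\mathbb E[f(G,\mathbf z)]\quad\text{in probability}\tag{5}$$

for every bounded continuous $f\colon\mathcal G_*\to\mathbb R$.

**2.2.2 System model.** The marks serve as initial fillings. An MFC policy is an arbitrary map $\pi$ from laws on $\mathcal G_*$ to decision rules. In the limiting system it generates, recursively, the rules

$$\zeta_t=\pi\big(\mathcal L(G,\mathbf z(t))\big),$$

and each finite system runs these same rules. This is how the policy is applied in the proof of [9, Theorem 2.1]. Section 2.3 treats the alternative in which the finite system supplies the input to $\pi$.

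All we need is that $\omega$ has the same law in every system and is independent of the graph, the initial states and the noise. We call any choice of rules with this property a *policy*. Thus the rules may also be random, or depend on the arrival rates. For $\gamma\in(0,1)$, the objectives are

$$J^{G_n,\mathbf z_n}(\pi)=-\mathbb E\Big[\sum_{t\ge0}\frac{\gamma^t}{|G_n|}\sum_{i\in G_n}D_i(t)\Big],\qquad J^{G,\mathbf z}(\pi)=-\mathbb E\Big[\sum_{t\ge0}\gamma^tD_\varnothing(t)\Big].$$

**2.2.3 Optimality guarantees.** We can now state the main theorem of [9].

**Theorem 2.1** (Tahir, Cui and Koeppl). *Let $(G_n,\mathbf z_n)$ be finite marked graphs with degrees at most $d$ that converge in probability in the local weak sense to $(G,\mathbf z)$. Then every policy $\pi$ satisfies*

$$J^{G_n,\mathbf z_n}(\pi)\to J^{G,\mathbf z}(\pi)\qquad\text{as }n\to\infty.$$

The proof applies (5) to one function, the expected discounted number of drops at the root. This function is continuous because the drops in epoch $t$ are unaffected by anything beyond distance $2t+2$.

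That distance is the same for all policies, which makes the convergence uniform. Let $I_n$ be a uniformly chosen node of $G_n$. Let $\delta_n(r)\in[0,1]$ be the total variation distance between the laws of $B_r(C_{I_n}(G_n,\mathbf z_n))$ and $B_r(G,\mathbf z)$.

**Corollary 2.2.** *For any finite system and any limiting system with degrees at most $d$,*

$$\sup_\pi\big|J^{G_n,\mathbf z_n}(\pi)-J^{G,\mathbf z}(\pi)\big|\le\varepsilon_n:=K\sum_{t\ge0}\gamma^t\,\delta_n(2t+2).$$

*Thus a policy that is optimal for the limit within a set $\Pi$ of policies is $2\varepsilon_n$-optimal within $\Pi$ for the finite system. Under the assumptions of Theorem 2.1, $\varepsilon_n\to0$.*

If $\Pi$ is finite and has a unique best policy in the limit, that policy is also best in the finite system once $2\varepsilon_n$ is smaller than its lead. This recovers [9, Corollary 2.2]. Note that we compare only policies whose rules are shared by all agents. When controls may be assigned node by node, local weak convergence does not in general determine optimal values [5]. All proofs are in the Appendix.

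### 2.3 Feedback in the Finite System

The training algorithm of [9] lets the policy observe the histogram of queue fillings in the finite system. More generally, the policy could observe

$$\mu^n_t=\frac1{|G_n|}\sum_{i\in G_n}\delta_{C_i(G_n,\mathbf z_n(t))}.$$

Let $\eta$ collect the arrival rates and any random seed of the controller. It is independent of the graph, the initial states and the noise. A *feedback policy* is a sequence of measurable maps $\pi_t(\mu,\eta)$ with values in $[0,1]^{\mathcal Z}$. The finite system uses the rules $\zeta^n_t=\pi_t(\mu^n_t,\eta)$, and we write $\hat J^{G_n,\mathbf z_n}(\pi)$ for its objective. The limiting system uses $\zeta_t=\pi_t(\mu_t,\eta)$, where $\mu_t=\mathcal L(G,\mathbf z(t)\mid\eta)$.

**Proposition 2.3.** *In the setting of Theorem 2.1, suppose that $|G_n|\to\infty$ in probability.*

*(a) If every $\pi_t(\cdot,\eta)$ is continuous for weak convergence, then $\hat J^{G_n,\mathbf z_n}(\pi)\to J^{G,\mathbf z}(\pi)$.*

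*(b) Without continuity this can fail, even for a constant arrival rate and a policy that observes only the histogram.*

By (b), the statement for *every* policy in Theorem 2.1 cannot be read with empirical feedback. A similar failure of discontinuous feedback is known in classical MFC [2].

## 3 Examples

### 3.1 Topologies

Consider the cycle of length $L\ge3$ or the $L\times L$ torus, with i.i.d. initial fillings, for instance all zero. The limit is $\mathbb Z$ or $\mathbb Z^2$ with the same i.i.d. marks. If $2r+2\le L$, a ball of radius $r$ does not wrap around, so it has the same law as in the limit. The terms of $\varepsilon_n$ with $4t+6\le L$ therefore vanish. For every policy of Section 2.2.2, the error is then at most

$$\frac{K}{1-\gamma}\,\gamma^{\lfloor (L-2)/4\rfloor}.$$

### 3.2 Load Balancing Algorithms

The experiments in [9] also use per-packet randomization, uniformly random routing and join-the-shortest-queue. With ties broken uniformly, all of these have the following form. At the start of an epoch, each agent $j$ independently draws routing probabilities $(p_{ji})_{i\in N_j\cup\{j\}}$. The law of the draw depends only on $\omega$, the epoch and the current marked one-hop ball of $j$, and does not refer to node labels. Equations (1) and (2) are replaced by

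$$\lambda_i(t)=\lambda(t)\sum_{j\in N_i\cup\{i\}}p_{ji}.$$

The bound (4) still holds, and one epoch still involves only nodes within distance two. Theorem 2.1 and Corollary 2.2 therefore hold for these algorithms with the same proofs. In the coupling, two identified agents make the same draw whenever their current marked one-hop balls coincide.

## 4 Conclusion

For discounted packet drops on bounded-degree graphs, the convergence theorem of [9] follows from applying the definition of local weak convergence to one function. The same argument bounds the error uniformly over policies. We needed a concentration estimate only for policies that react to the empirical distribution. Discounting is essential to our proof, and we make no claim about long-run average drops.

## Appendix: Proofs

**Proof of Theorem 2.1.** For $H\in\mathcal G_*$, let $c_t(H)\in[0,K]$ be the expectation of $D_\varnothing(t)$ in the system started from $H$ with the common input $\omega$ of the policy. We claim that $c_t(H)$ depends only on $B_{2t+2}(H)$. Take two graphs in which this ball is the same, and identify the two balls. Run both systems with the same $\omega$ and with the same noise at identified nodes. By (1)–(3), the pair $(z_i(s+1),D_i(s))$ is determined by $\omega$ and by the edges, the time-$s$ fillings and the noise within distance two of $i$. So if the fillings agree at time $s$ within distance $r+2\le 2t+2$ of the root, then these pairs agree within distance $r$. Applying this for $s=0,1,\dots,t$ with $r=2(t-s)$ shows that $D_\varnothing(t)$ is the same in both systems. This proves the claim.

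Each $c_t$ is therefore continuous, and the uniformly convergent series $V=\sum_{t\ge0}\gamma^tc_t$ is bounded and continuous. Different components do not interact, so conditioning on the initial marked graph gives

$$J^{G_n,\mathbf z_n}(\pi)=-\mathbb E\Big[\frac1{|G_n|}\sum_{i\in G_n}V\big(C_i(G_n,\mathbf z_n)\big)\Big],\qquad J^{G,\mathbf z}(\pi)=-\mathbb E[V(G,\mathbf z)].\tag{6}$$

The theorem follows from (5) with $f=V$ and bounded convergence. ∎

**Proof of Corollary 2.2.** For every policy, $c_t$ is a function of $B_{2t+2}$ with values in $[0,K]$. Hence

$$\big|\mathbb E[c_t(C_{I_n}(G_n,\mathbf z_n))]-\mathbb E[c_t(G,\mathbf z)]\big|\le K\,\delta_n(2t+2).$$

Multiplying by $\gamma^t$, summing and using (6) gives the bound. If $\pi^*$ is optimal within $\Pi$ for the limit, then every $\pi\in\Pi$ satisfies

$$J^{G_n,\mathbf z_n}(\pi^*)-J^{G_n,\mathbf z_n}(\pi)\ge J^{G,\mathbf z}(\pi^*)-J^{G,\mathbf z}(\pi)-2\varepsilon_n\ge-2\varepsilon_n.$$

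Finally, there are finitely many marked balls of radius $r$. Applying (5) to their indicators and taking expectations gives $\delta_n(r)\to0$. Then $\varepsilon_n\to0$ by dominated convergence. ∎

**Proof of Proposition 2.3.** (a) We use a second moment argument in the spirit of [6], one epoch at a time. Conditionally on $\eta$, all objectives lie in $[-K/(1-\gamma),0]$. By bounded convergence we may therefore fix $\eta$, so that $\lambda(t)$, $\mu_t$ and $\zeta_t$ are deterministic.

Call $f$ *$r$-local* if it is a function of $B_r$, and write $\langle\mu,f\rangle=\int f\,\mathrm d\mu$. There are finitely many balls of each radius, so $\mathcal G_*$ is compact by a diagonal argument. Every continuous function is then a uniform limit of local functions. Thus weak convergence in probability can be checked on local functions.

Suppose that epoch $t$ is run from $H$ with rule $\zeta$. Let $g_\zeta(H)$ be the expected number of drops at the root. For $r$-local $f$, let $P_\zeta f(H)$ be the expected value of $f$ at the end of the epoch. By (1)–(3), $g_\zeta$ is $2$-local and $P_\zeta f$ is $(r+2)$-local. Conditioning on the finitely many actions involved shows that their value on each ball is a polynomial in $(\zeta(z))_{z\in\mathcal Z}$. Hence $\langle\mu,g_\zeta\rangle$ and $\langle\mu,P_\zeta f\rangle$ are jointly continuous in $(\mu,\zeta)$.

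We show by induction that $\mu^n_t\to\mu_t$ in probability. For $t=0$ this is (5). If it holds at time $t$, then $\zeta^n_t\to\zeta_t$ in probability, by continuity of the policy. Let $f$ be $r$-local, and condition on the graph and the fillings at time $t$. The conditional mean of $\langle\mu^n_{t+1},f\rangle$ is $\langle\mu^n_t,P_{\zeta^n_t}f\rangle$, which converges in probability to

$$\langle\mu_t,P_{\zeta_t}f\rangle=\langle\mu_{t+1},f\rangle.$$

Moreover, $\langle\mu^n_{t+1},f\rangle$ is an average over nodes, and the term of node $i$ uses only the epoch-$t$ noise within distance $r+1$ of $i$. Terms of nodes more than $2r+2$ apart are therefore conditionally independent. The conditional variance is thus at most

$$(d+1)^{2r+2}\,\|f\|_\infty^2/|G_n|,$$

and Chebyshev's inequality completes the induction.

The expected number of drops per agent in epoch $t$ is $\mathbb E\langle\mu^n_t,g_{\zeta^n_t}\rangle\in[0,K]$. By bounded convergence it tends to $\langle\mu_t,g_{\zeta_t}\rangle=\mathbb E[D_\varnothing(t)]$. Summing with weights $\gamma^t$ and using dominated convergence proves (a).

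(b) Take $B=1$, $\alpha=1$ and a constant irrational arrival rate $\lambda>0$. Then $p=\lambda/(\lambda+1)$ is irrational. Let $G_n$ consist of $n$ disjoint paths on three nodes, and let each queue start full with probability $p$, independently. By the law of large numbers, (5) holds, and the limit is one such path with a uniform root. Let $\pi$ choose $\zeta\equiv1$ if the observed proportion of full queues is rational, and $\zeta\equiv0$ otherwise.

In the limit, $p$ is the stationary probability that a queue is full under $\zeta\equiv0$. The proportion therefore stays at $p$, no agent ever offloads, and the expected drop rate is $\lambda p$ at all times.

In a finite system the proportion is always rational, so every agent always offloads. The middle node of each path then receives packets at rate $2\lambda$, and each end node at rate $\lambda/2$. A queue with arrival rate $\ell$ is full at continuous time $u$ with probability

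$$p+\Big(\frac{\ell}{\ell+1}-p\Big)\big(1-e^{-(\ell+1)u}\big),$$

and its expected drop rate is $\ell$ times this probability. Averaged over the three nodes, the drop rate exceeds $\lambda p$ by

$$\frac{\lambda^2}{3(\lambda+1)}\left[\frac{2}{2\lambda+1}\big(1-e^{-(2\lambda+1)u}\big)-\frac{1}{\lambda+2}\big(1-e^{-(\lambda/2+1)u}\big)\right].$$

This is positive for all $u>0$, because $\frac{2}{2\lambda+1}>\frac1{\lambda+2}$ and $2\lambda+1>\lambda/2+1$. It does not depend on $n$. Hence $\hat J^{G_n,\mathbf z_n}(\pi)$ equals a constant strictly below $J^{G,\mathbf z}(\pi)$. ∎
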